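# RIDS: Tight Approximation Ratios for Dictionary Selection from Ridge Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary selection asks for $K$ of $N$ candidate atoms such that a collection of signals, each using at most $s$ of the chosen atoms, has as much of its variance explained as possible. Let $\lambda$ be the smallest $2s$-sparse eigenvalue of the Gram matrix. Known approximation ratios are at most $\lambda^2$ or can decay with $s$, and for a single signal the classical ratio is $1-e^{-\lambda}$. We determine the optimal dependence on conditioning with two algorithms that optimize ridge-penalized surrogates.

RIDS rounds a concave relaxation. It achieves $(1-1/\sqrt{2\pi s})\,\lambda/(1+\lambda)$, offline and online, and needs only the optimal supports to be well conditioned. RIDS+ is a local search. As $s$ grows, its ratio tends to $1-\bigl(1-\lambda/(1+\sqrt{1-\lambda^2})\bigr)^2$, which exceeds $1-e^{-\lambda}$. The ratio approaches $\lambda$ when the eigenvalue bound holds at larger multiples of $s$.

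We prove that improving on $\lambda/(1+\lambda)$ or $\lambda$ under the respective hypotheses is NP-hard, even for one signal. The intermediate ratios are optimal under an average-case sparse PCA assumption.

## 1 Introduction

Many learning systems represent each input by a few atoms from a shared dictionary. When the atoms must come from a fixed list, such as a union of wavelet bases or a set of measured features, choosing them is the *dictionary selection* problem of Krause and Cevher [15]. With one signal it is subset selection for linear regression.

The problem has two coupled levels. The dictionary limits the supports that signals can use, and those supports determine the worth of each atom. Atoms can also be complementary: two of them may explain a signal that is almost orthogonal to both. The smallest eigenvalues of the Gram matrix limit this effect, so guarantees are stated in terms of them.

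Write $\lambda_{\min}(C,k)$ and $\lambda_{\max}(C,k)$ for the extreme $k$-sparse eigenvalues of the Gram matrix $C$, and let $\lambda=\lambda_{\min}(C,2s)$. For one signal, Das and Kempe [5] proved that forward regression achieves $1-e^{-\lambda}$. For many signals they obtained $(1-1/e)\lambda_{\min}(C,s)/\lambda_{\max}(C,s)$, which can be of order $1/s$ for constant $\lambda$. Fujii and Soma [11] removed this decay, but their ratio is at most $\lambda^2$. To our knowledge, none of these bounds has a matching hardness result. This leaves the following question.

> *For a given level of conditioning, what fraction of the optimal explained variance can be achieved in polynomial time, and does sharing a dictionary across signals reduce that fraction?*

Weak submodularity, the usual tool, cannot settle this question. For general functions with submodularity ratio $\gamma$, polynomially many value queries cannot beat $1-e^{-\gamma}$ [12]. We use the quadratic structure of least squares to pass this barrier. A ridge penalty favors solutions with small coefficients, and such solutions lose little when atoms are sampled or exchanged.

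We make three contributions.

- **Linear dependence at every sparsity level.** RIDS achieves $c_s\lambda/(1+\lambda)$, where $c_s=1-s^se^{-s}/s!$. It also works online (Theorem 1).
- **Better ratios under sparse eigenvalues.** If $\lambda_{\min}(C,(m+1)s)\ge\lambda$, the ratio of RIDS+ tends, as $s\to\infty$, to
$$\rho_m(\lambda)=1-(1-\nu)^2,\qquad \nu=\frac{\lambda}{1+\sqrt{(1-\lambda)(1+\lambda/m)}}\tag{1}$$
(Theorem 2). Already $\rho_1(\lambda)>1-e^{-\lambda}$, and $\rho_m(\lambda)\to\lambda$ as $m\to\infty$.
- **Matching lower bounds.** These hold for a single signal (Theorems 3 and 4).

| Hypothesis | Ratio achieved as $s\to\infty$ | Hardness of a better ratio |
|---|---|---|
| Optimal supports have eigenvalues $\ge\lambda$ | $\lambda/(1+\lambda)$ | NP-hard |
| $\lambda_{\min}(C,(m+1)s)\ge\lambda$ | $\rho_m(\lambda)$ | NP-hard above $\lambda$; hard above $\rho_m(\lambda)$ under Assumption 1 |
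| $C\succeq\lambda I$ | $\lambda-\varepsilon$ | NP-hard above $\lambda$ |

## 2 Problem Model

The matrix $A$ has unit columns $a_1,\dots,a_N$, called atoms, and $C=A^\top A$. The signals are $y_1,\dots,y_T$, and $b_t=A^\top y_t$. The budgets satisfy $1\le s\le K<N$. We write $C_Z$ for a principal submatrix, so that $\lambda_{\min}(C,k)=\min_{1\le|Z|\le k}\lambda_{\min}(C_Z)$.

**Utility model.** The variance of $y_t$ explained by a support $Z$ is
$$f_t(Z)=\max_{\operatorname{supp}w\subseteq Z}q_t(w),\qquad q_t(w)=\|y_t\|^2-\|y_t-Aw\|^2=2b_t^\top w-w^\top Cw .$$

**Benchmark and ratio.** A *solution* is a dictionary $S$ with $|S|\le K$, together with supports $Z_t\subseteq S$ with $|Z_t|\le s$. Its value is $\sum_tf_t(Z_t)$, and OPT is the largest value. The ratio of an algorithm is its expected value divided by OPT. In the online version, the signals are fixed in advance and revealed one at a time. The learner picks a dictionary $S_t$ before seeing $y_t$ and picks $Z_t\subseteq S_t$ afterwards.

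**Computation.** An instance is specified by rational $C$ and $b_t$. We treat convex programs and square roots as exactly solvable. Polynomial precision changes the guarantees by arbitrarily small amounts.

## 3 Algorithms

We give two variants of **RIDS** (**RI**dge-guided **D**ictionary **S**election). Both choose atoms using a penalized objective and are then evaluated by ordinary least squares.

### 3.1 RIDS: A Concave Baseline

For $z\in\mathbb R_{\ge0}^N$, define
$$\psi_t(z)=\max_{\operatorname{supp}w\subseteq\operatorname{supp}z}\Bigl\{q_t(w)-\sum_{j:z_j>0}\frac{w_j^2}{z_j}\Bigr\}=\|y_t\|^2-y_t^\top\bigl(I+A\operatorname{diag}(z)A^\top\bigr)^{-1}y_t .$$
This is the Boolean relaxation of sparse ridge regression [17]. It is nonnegative, nondecreasing and concave.

> **Algorithm 1: RIDS**
> 1. Maximize $\sum_t\psi_t(z_t)$ subject to $0\le z_t\le x$, $\|z_t\|_1=s$ and $\|x\|_1=K$.
> 2. Draw $K$ atoms independently from $x/K$. They form the dictionary.
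> 3. For each $t$, accept each draw $j$ independently with probability $z_{t,j}/x_j$. The first $s$ accepted draws, or all of them if there are fewer, form $Z_t$.

For the online version, let $U_t(x)=\max\{\psi_t(z):0\le z\le x,\ \|z\|_1\le s\}$ and $D=K\ln(N/K)$. Start from $x_1=(K/N)\mathbf 1$. In round $t$, run steps 2 and 3 with $x_t$ and a maximizer $z_t$ for $U_t(x_t)$ that has $\|z_t\|_1=s$. Then take a supergradient $d_t$ of $U_t$ at $x_t$ and set
$$x_{t+1,j}\propto x_{t,j}\bigl(1+\sqrt{D/T}\,d_{t,j}\bigr),\qquad\|x_{t+1}\|_1=K .$$

### 3.2 RIDS+: Local Search with a Tuned Ridge

RIDS+ takes $\lambda\in(0,1]$ and an integer $m\ge1$ such that $\lambda_{\min}(C,(m+1)s)\ge\lambda$. With $\nu$ from (1), put
$$\mu=1-\lambda,\quad P=C-\lambda I,\quad\chi=m\lambda/\nu,\quad\kappa=\chi-\mu,\quad s'=ms,\quad K'=mK,\quad\eta=1/\sqrt{s'} .$$
The algorithm has three ingredients.

**(i) Copies.** The search runs on $V=[N]\times[m]$, which holds $m$ copies of each atom, with budgets $s'$ and $K'$. For $\omega\in\mathbb R^V$, let $\bar\omega\in\mathbb R^N$ sum the coefficients of each atom's copies.

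**(ii) A tuned ridge.** For $Z\subseteq V$ with $|Z|\le s'$, define
$$G_t(Z)=\max_{\operatorname{supp}\omega\subseteq Z}\bigl\{2b_t^\top\bar\omega-\bar\omega^\top P\bar\omega-\kappa\|\omega\|^2\bigr\}.\tag{2}$$
For $m=1$, this is ridge regression with penalty $\sqrt{1-\lambda^2}$.

**(iii) Soft budgets.** For a capacity $n$ and $0\le i\le n$, let
$$\vartheta_n(i)=\frac3n\Bigl(1-\frac{n-i}{\lceil\sqrt n\,\rceil}\Bigr)_+,\qquad h_n(i)=1-\sum_{k=1}^i\vartheta_n(k).$$
Here $\vartheta_n(i)$ is the relative price of the $i$-th slot. It is zero until the capacity is nearly reached and then rises gradually. The potential is
$$\Xi=h_{K'}(|S|)\,\Phi,\qquad\Phi=\sum_t\Phi_t,\qquad\Phi_t=h_{s'}(|Z_t|)\,G_t(Z_t).$$

> **Algorithm 2: RIDS+**
> 1. Choose $(t,j)$ maximizing $|b_{t,j}|$. Set $S=Z_t=\{(j,1)\}$ and leave the other supports empty. Let $\zeta=\eta/(K'(T+4))$.
> 2. While one of the following moves increases $\Xi$ by more than $\zeta\Xi$, apply it and then trim.
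>    - *Toggle:* add one $v\in S$ to one support, or remove it from one support.
>    - *Evict:* remove one $v\in S$ from $S$ and from all supports.
>    - *Admit:* add one $v\notin S$ to $S$, and to every support for which this increases $\Phi_t$.
>
>    To *trim*, remove from each support of size $s'$ the copy that leaves $\Xi$ largest. Then, if $|S|=K'$, evict the copy that leaves $\Xi$ largest.
> 3. If $m=1$, return $S$ and the $Z_t$.
> 4. Otherwise let $\delta=s^{-1/3}$. Independently for each atom, with probability $1-\delta$, mark a uniformly random copy. Return the atoms whose marked copies lie in $S$ and in each $Z_t$. Replace any oversized support by $\emptyset$, and return the empty solution if the dictionary is oversized.

## 4 Approximation Analysis

The baseline needs a condition only on the solution it is compared with. RIDS+ uses a condition on all small sets of atoms and obtains a larger ratio.

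### 4.1 Guarantee for RIDS

**Theorem 1 (Ratio of RIDS).** *Let $\Gamma\ge1$. Let $(O,O_1,\dots,O_T)$ be any solution with $|O|\le K/\Gamma$ and $|O_t|\le s/\Gamma$, and put $\lambda_t=\lambda_{\min}(C_{O_t})$. Then Algorithm 1 satisfies*
$$\mathbb E\sum_tf_t(Z_t)\ \ge\ \underbrace{c_s}_{\text{sharing}}\ \sum_t\underbrace{\frac{\Gamma\lambda_t}{1+\Gamma\lambda_t}}_{\text{conditioning}}f_t(O_t),$$
*where empty supports contribute zero. If $\Gamma=1$ and all $\|y_t\|\le1$, the online version satisfies the same bound up to an additive loss of $2\sqrt{TD}+D$.*

**Implications.** The two factors have separate sources.

▷ **Sharing.** Stirling's bound gives $c_s\ge1-1/\sqrt{2\pi s}>0.6$. So the ratio is $\Omega(\lambda)$ for every $s$, compared with at most $\lambda^2$ for the offline and online algorithms of [11].

▷ **Conditioning.** With $\Gamma=1$, this factor is $\lambda/(1+\lambda)$. Larger $\Gamma$ describes the benefit of using more atoms than the comparator. The algorithm needs neither $\Gamma$ nor any eigenvalue as input.

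**Proof sketch.** Shrinking the comparator's coefficients shows that the relaxation retains the conditioning factor. In the rounding step, the penalty in $\psi_t$ pays for the sampling variance. The only other loss occurs when a signal accepts fewer than $s$ draws. Appendix B gives the proof.

### 4.2 Sharper Ratios under Sparse Eigenvalues (RIDS+)

**Theorem 2 (Ratio of RIDS+).** *Suppose $\lambda_{\min}(C,(m+1)s)\ge\lambda>0$ and $s\ge100$. Algorithm 2 runs in time polynomial in $m$ and the input size. For $m=1$ it is deterministic and has ratio at least*
$$\frac{\rho_1(\lambda)}{1+56/\sqrt s}.$$
*For $m\ge2$ it has ratio at least*
$$\Bigl(1-\frac{20m}{\lambda s^{1/3}}\Bigr)\frac{\rho_m(\lambda)}{1+56/\sqrt{ms}}.$$

**Implications.** For $m=1$ we have $\nu\ge\lambda/2$, so
$$\rho_1(\lambda)\ge1-(1-\lambda/2)^2>1-e^{-\lambda}.$$
The outer two quantities are $0.464$ and $0.393$ at $\lambda=0.5$, and $0.861$ and $0.593$ at $\lambda=0.9$. Also, $\rho_1/\lambda=(2-\nu)(1+\nu^2)/2\ge25/27$. For general $m$, $\lambda-\rho_m=(1-\lambda)\nu^2/m\le1/m$.

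For one signal, bounded values of $s$ can be handled by enumeration. So for fixed $\lambda$ and $\varepsilon$, subset selection has a polynomial-time $(\rho_1(\lambda)-\varepsilon)$-approximation for *every* $s$, under the eigenvalue hypothesis of [5]. If $C\succeq\lambda I$, it has a $(\lambda-\varepsilon)$-approximation.

**Remark 1 (Why the budgets are soft).** Under a hard budget, a full support must give up an atom to take a new one, but it gets no credit for a slot freed by an eviction. An exchange argument then charges the current solution twice. With gradually rising prices, taking a slot and freeing a slot are worth almost the same, and the two terms cancel.

**Proof idea.** The argument has three stages, detailed in Appendix C.

▷ **Stage 1: Certificate.** A ridge solution assigns a score to every copy. The value of any support is at most a constant plus a multiple of its total score.

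▷ **Stage 2: Exchange.** At termination, the current supports have nearly the largest total score among all solutions.

▷ **Stage 3: Rescaling.** Multiplying the ridge coefficients by $2-\nu$ gives a value of $\rho_m$ times the certificate evaluated at the current supports. The ridge parameter is chosen to make this an identity.

## 5 Lower Bounds

Both theorems concern one signal, with the dictionary budget equal to the sparsity budget. They remain true when $s$ is required to exceed any given constant.

**Theorem 3 (NP-hardness).** *Fix $\lambda\in(0,1)$, $\varepsilon>0$ and $\Gamma\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does either of the following.*

*(a) Achieve ratio $\lambda+\varepsilon$ on all instances with $C\succeq\lambda I$.*

*(b) Find at most $\Gamma s$ atoms that explain a fraction $\frac{\Gamma\lambda}{1+\Gamma\lambda}+\varepsilon$ of $\|y\|^2$, whenever $y$ is spanned by a set $O$ of $s$ atoms with $\lambda_{\min}(C_O)\ge\lambda$.*

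*The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Implications.** Part (b) matches the conditioning factor in Theorem 1 for every $\Gamma$. Part (a) matches the limit of Theorem 2, and shows that $\rho_1$ is within a factor $25/27$ of optimal. In the two tight cases, sharing a dictionary costs nothing as $s\to\infty$.

Closing the interval between $\rho_m$ and $\lambda$ uses an average-case assumption.

**Assumption 1 (Negative sparse spike).** *Fix any $\theta\in(0,1)$. Let $N=s^3$ and $d=\lceil s^{3/2}\rceil$, and let $O$ be a uniformly random $s$-subset of $[N]$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, between $d$ samples from $\mathcal N(0,I_N)$ and $d$ samples from $\mathcal N(0,I_N-\frac\theta s\mathbf 1_O\mathbf 1_O^\top)$.*

This places sparse PCA well below its conjectured computational threshold of about $s^2$ samples. Kelner et al. [14] use a closely related conjecture in which the spike has random signs. We do not derive Assumption 1 from theirs, and we use it only in the next theorem.

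**Theorem 4 (Conditional optimality of $\rho_m$).** *Fix $m\ge1$, $\lambda\in(0,1)$ and $\varepsilon>0$. Under Assumption 1, no polynomial-time algorithm has ratio $\rho_m(\lambda)+\varepsilon$ on all instances with $\lambda_{\min}(C,(m+1)s)\ge\lambda$.*

**Proof sketch.** From Label Cover we construct unit vectors for which two cases are hard to distinguish. Either some $s$ of them sum to zero, or no sparse combination with a given coefficient sum is much shorter than orthonormal vectors would allow. We append a small common coordinate and take it as the signal, so explaining the signal requires cancellation. Theorem 4 uses Gaussian samples in place of these vectors. The proofs are in Appendix D.

## 6 Related Work

**Dictionary selection and two-stage optimization.** The closest results are those of Das and Kempe [5] and Fujii and Soma [11]. Balkanski et al. [3] and Stan et al. [20] study the analogous problem for submodular utilities, a class that does not contain least squares. Nikolaou et al. [16] treat a submodular subclass online, using a concave relaxation with the same constraints $z\le x$. The Poisson factor $c_s$ also appears in their bound.

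**Sparse regression.** RIDS combines the relaxation of Pilanci et al. [17] with Maurey's sampling argument, used for sparse prediction in [19]. Its online update is the Prod rule [4]. Altschuler et al. [1] showed that greedy column selection reaches a $1-\varepsilon$ fraction of the optimum with $O(s/(\varepsilon\lambda))$ columns when the optimal set has smallest eigenvalue $\lambda$. Theorem 3(b) shows that this order is necessary for every efficient algorithm on general targets, unless $\mathrm P=\mathrm{NP}$.

Splitting a diagonal off the quadratic form is standard in perspective relaxations [10]. Regularized local search is used in [2, 13], and search guided by a modified objective is used in [8]. The new elements in RIDS+ are the choice of ridge, the rescaling identity and the two-level exchange argument.

**Hardness.** Sparse regression is strongly inapproximable without conditioning [9], and certifying restricted isometry is hard [21]. Those results do not give a ratio as a function of $\lambda$. Our reduction uses the usual list-decoding argument for Label Cover [7, 18]. Negative spikes were previously used for regression lower bounds in [14].

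## 7 Conclusion

For large sparsity, the approximation threshold of least-squares dictionary selection is $\lambda$ when $C\succeq\lambda I$. It is $\lambda/(1+\lambda)$ when only the optimal supports are conditioned. Both thresholds coincide with those of subset selection. Under a sparse eigenvalue bound of order $(m+1)s$, the threshold lies in $[\rho_m(\lambda),\lambda]$, and it equals $\rho_m(\lambda)$ under Assumption 1.

We have not proved this last equality from a worst-case assumption. The exact threshold for many signals at fixed small $s$ also remains open.

## A Notation Summary

| Symbol | Meaning |
|---|---|
| $N,K,s,T$ | number of atoms, dictionary size, sparsity, number of signals |
| $q_t,\ f_t$ | explained variance of a coefficient vector and of a support |
| $\psi_t,\ G_t$ | ridge surrogates of RIDS and RIDS+ |
| $m,s',K',\eta$ | number of copies, $ms$, $mK$, $(ms)^{-1/2}$ |
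| $\mu,P,\chi,\kappa$ | $1-\lambda$, $C-\lambda I$, $m\lambda/\nu$, $\chi-\mu$ |
| $\vartheta_n,h_n,\Xi$ | slot price, discount, potential |

## B Proof of Theorem 1 (RIDS)

**Lemma 5 (Rounding).** *If $0\le z_t\le x$, $\|z_t\|_1=s$ and $\|x\|_1=K$, then steps 2 and 3 give $\mathbb Ef_t(Z_t)\ge c_s\psi_t(z_t)$.*

*Proof.* Drop the index $t$, and let $w$ attain $\psi(z)$. The number of retained draws is $n=\min\{\mathrm{Bin}(K,s/K),s\}$. Given $n$, these draws are independent with law $z/s$.

Let $w'$ be the sum of $(w_j/z_j)e_j$ over the retained draws $j$. Each summand has mean $w/s$. Its image under $A$ has expected squared norm $s^{-1}\sum_jw_j^2/z_j$. Therefore
$$\mathbb Eq(w')=\frac{\mathbb En}{s}\Bigl(2b^\top w-\sum_j\frac{w_j^2}{z_j}\Bigr)-\frac{\mathbb E[n(n-1)]}{s^2}\,w^\top Cw\ \ge\ \frac{\mathbb En}{s}\,\psi(z),$$
where we used $n-1\le s$. A binomial variable is dominated in convex order by the Poisson variable with the same mean. Hence $\mathbb En\ge\mathbb E\min\{\mathrm{Poi}(s),s\}=sc_s$. ∎

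**Lemma 6 (Shrinkage).** *$\psi_t(\Gamma\mathbf 1_{O_t})\ge\frac{\Gamma\lambda_t}{1+\Gamma\lambda_t}f_t(O_t)$.*

*Proof.* We may assume $\lambda_t>0$. The least-squares coefficients $u$ on $O_t$ satisfy $b_t^\top u=u^\top Cu=f_t(O_t)$ and $\|u\|^2\le f_t(O_t)/\lambda_t$. Taking $w=\tau u$ gives the lower bound $[2\tau-\tau^2(1+1/(\Gamma\lambda_t))]f_t(O_t)$. Maximize over $\tau$. ∎

*Proof of Theorem 1.* There is a feasible point with $x\ge\Gamma\mathbf 1_O$ and $z_t\ge\Gamma\mathbf 1_{O_t}$. Monotonicity of $\psi_t$ and the two lemmas give the offline bound.

For the online bound, enlarge $O$ to size $K$. We have
$$\partial_j\psi_t(z)=\bigl\langle a_j,(I+A\operatorname{diag}(z)A^\top)^{-1}y_t\bigr\rangle^2\in[0,1].$$
So $U_t$ is concave, nondecreasing and $1$-Lipschitz in $\ell_1$, with $U_t(0)=0$ and $U_t\le1$. Since $x_t>0$, it follows that $d_t\in[0,1]^N$ and $\langle d_t,x_t\rangle\le1$.

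Put $\alpha=\sqrt{D/T}$. The update gives
$$\ln\frac{x_{t+1,j}}{x_{t,j}}\ge\frac{\alpha d_{t,j}}{1+\alpha}-\frac{\alpha\langle d_t,x_t\rangle}{K}.$$
Sum over $t$ and $j\in O$. By the AM–GM inequality, the left side sums to at most $D$. Thus
$$\sum_t\bigl(U_t(\mathbf 1_O)-U_t(x_t)\bigr)\le\sum_t\langle d_t,\mathbf 1_O-x_t\rangle\le\alpha T+D/\alpha+D=2\sqrt{TD}+D .$$
Now use $U_t(\mathbf 1_O)\ge\psi_t(\mathbf 1_{O_t})$ and Lemmas 5 and 6. ∎

## C Proof of Theorem 2 (RIDS+)

We assume some $b_t\ne0$, since otherwise $\mathrm{OPT}=0$. By (1), we have $0<\nu\le1$ and $\lambda=2\nu-\nu^2+\mu\nu^2/m$. Consequently,
$$\chi=m(2-\nu)+\mu\nu,\qquad\max\{m,2\mu\}\le\chi\le2m,\qquad\kappa\ge\chi/2,\qquad\kappa\ge m-\mu\ge\lambda.\tag{3}$$

The form $P$ is nonnegative on $(m+1)s$-sparse vectors, so (2) is strictly concave on its domain. For a current support $Z_t$, let $\omega_t$ be the maximizer, and write
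$$G_t=G_t(Z_t),\qquad p_t=\bar\omega_t^\top P\bar\omega_t\ge0,\qquad\pi_t=b_t-P\bar\omega_t .$$
For a copy $v$ of atom $j$, put $\pi_{t,v}=\pi_{t,j}$. Define its *score* by
$$r_{t,v}=\begin{cases}\chi\,\omega_{t,v}^2,&v\in Z_t,\\ \pi_{t,v}^2/\chi,&v\notin Z_t.\end{cases}$$
Fix an optimal solution $(O,O_1,\dots,O_T)$, and let $O'=O\times[m]$ and $O_t'=O_t\times[m]$. Set
$$G=\sum_tG_t,\qquad R=\sum_t\sum_{v\in Z_t}r_{t,v},\qquad R^\star=\sum_t\sum_{v\in O'_t}r_{t,v}.$$

**Lemma 7 (Scores).** *The following hold.*

*(a) $\pi_{t,v}=\kappa\omega_{t,v}$ for $v\in Z_t$, and $G_t=b_t^\top\bar\omega_t=p_t+\kappa\|\omega_t\|^2$.*

*(b) $\pi_{t,v}^2\le\chi r_{t,v}$ for all $v$, and $\sum_{v\in Z_t}r_{t,v}=\chi\|\omega_t\|^2\le2G_t$.*

*(c) Removing $v\in Z_t$ lowers $G_t$ by at most $r_{t,v}$. If $|Z_t|<s'$, adding $v\notin Z_t$ raises $G_t$ by at least $r_{t,v}$.*

*Proof.* Adding $x$ to coordinate $v$ of $\omega_t$ changes the objective in (2) by $2x(\pi_{t,v}-\kappa\omega_{t,v})-\chi x^2$. Optimality gives the first claim of (a). Multiplying that claim by $\omega_{t,v}$ and summing gives the second. Part (b) follows from (a) and $\chi/2\le\kappa\le\chi$. For (c), take $x=-\omega_{t,v}$ and $x=\pi_{t,v}/\chi$, respectively. ∎

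**Lemma 8 (Certificate).** *$\mathrm{OPT}\le\sum_tp_t+R^\star/\nu$.*

*Proof.* Let $u$ be supported on $O_t$. The vector $u-\bar\omega_t$ is $(m+1)s$-sparse, so $(u-\bar\omega_t)^\top P(u-\bar\omega_t)\ge0$. Hence
$$q_t(u)\le p_t+2\pi_t^\top u-\lambda\|u\|^2\le p_t+\frac1\lambda\sum_{j\in O_t}\pi_{t,j}^2\le p_t+\frac{\chi}{m\lambda}\sum_{v\in O_t'}r_{t,v}.$$
Use $\chi/(m\lambda)=1/\nu$ and sum over $t$. ∎

We next record how the moves affect the potential. Since $s'\ge100$, we have $\eta\le0.1$. For $n\in\{s',K'\}$, the definition of $\vartheta_n$ gives
$$\vartheta_n(i)\le\vartheta_n(n)=\frac3n,\quad\vartheta_n(i+1)-\vartheta_n(i)\le\frac{3\eta}n,\quad(n-i)\vartheta_n(i)\le\eta,\quad1-2\eta\le h_n(i)\le1.\tag{4}$$
In particular, $0.8\,G\le\Phi\le G$. Define prices and surpluses by
$$\theta_t=\vartheta_{s'}(|Z_t|)G_t,\qquad\Theta=\vartheta_{K'}(|S|)\Phi,\qquad u_{t,v}=r_{t,v}-\theta_t,\qquad W_v=\sum_{t:\,v\in Z_t}u_{t,v}.$$

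By Lemma 7(c), removing $v$ from $Z_t$ changes $\Phi_t$ by at least
$$\theta_t-h_{s'}(|Z_t|-1)\,r_{t,v}\ge-u_{t,v}.\tag{5}$$
Therefore evicting $v$ changes $\Xi$ by at least
$$\Theta-h_{K'}(|S|-1)\,W_v.\tag{6}$$
For $v\notin Z_t$ and $|Z_t|<s'$, let $\gamma_{t,v}$ be the change in $\Phi_t$ when $v$ is added. Lemma 7(c) and (4) give
$$\gamma_{t,v}\ge h_{s'}(|Z_t|+1)\,r_{t,v}-\vartheta_{s'}(|Z_t|+1)\,G_t\ge u_{t,v}-2\eta r_{t,v}-3\eta G_t/s'.\tag{7}$$

**Lemma 9 (Termination).** *Trimming never lowers $\Xi$. The search stops after $O(\zeta^{-1}\log(Ts'))$ moves, with $|S|<K'$ and $|Z_t|<s'$ for all $t$.*

*Proof.* If $|Z_t|=s'$, some $v\in Z_t$ has $r_{t,v}\le2G_t/s'\le\theta_t$, so (5) is nonnegative. If $|S|=K'$, then $\sum_{v\in S}W_v\le R\le2G\le3\Phi=K'\Theta$. So some $v$ has $W_v\le\Theta$, and (6) is nonnegative. Each move adds at most one copy to each set, so trimming restores the strict size bounds.

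Initially $\Xi=\max_{t,j}b_{t,j}^2/\chi$. At all times $G_t\le s'\max_jb_{t,j}^2/\kappa$. Thus $\Xi$ grows by a factor of at most $2Ts'$ in total. ∎

**Lemma 10 (Exchange).** *At termination, $R^\star\le R+28\eta G$.*

*Proof.* Put $\Delta=\zeta\Phi$.

*Step 1 (Local optimality).* No toggle is accepted. Hence $u_{t,v}\ge-\Delta$ for $v\in Z_t$, and $\gamma_{t,v}\le\Delta$ for $v\in S\setminus Z_t$.

No eviction is accepted, so (6) gives $W_v\ge\Theta-2\Delta$ for $v\in S$.

No admission is accepted. So for $v\notin S$, the gain $Y_v=\sum_t(\gamma_{t,v})_+$ satisfies
$$h_{K'}(|S|+1)\,Y_v-\vartheta_{K'}(|S|+1)\,\Phi\le\Delta .$$
By (4),
$$Y_v\le\frac{\Theta+3\eta\Phi/K'+\Delta}{1-2\eta}\le\Theta+\frac{12\eta\Phi}{K'}+2\Delta .$$

*Step 2 (Grouping by copy).* For $v\in O'$, let
$$X_v=\sum_{t:\,v\in O'_t\cap Z_t}u_{t,v}+\sum_{t:\,v\in O'_t\setminus Z_t}\gamma_{t,v}.$$
Using $r_{t,v}=u_{t,v}+\theta_t$, inequality (7) and $|O_t'|\le s'$, we obtain
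$$(1-2\eta)R^\star\le s'\sum_t\theta_t+3\eta G+\sum_{v\in O'}X_v .$$
By Step 1, $X_v\le W_v+T\Delta$ for $v\in O'\cap S$, and $X_v\le Y_v$ for $v\in O'\setminus S$. Also, $|O'|\le K'$, and $W_v-\Theta\ge-2\Delta$ on $S\setminus O'$. Therefore
$$\sum_{v\in O'}X_v\le K'\Theta+\sum_{v\in S}(W_v-\Theta)+12\eta\Phi+K'(T+4)\Delta .$$
The last term equals $\eta\Phi$.

*Step 3 (Cancelling prices).* We have $\sum_{v\in S}W_v=R-\sum_t|Z_t|\theta_t$. Combining this with Step 2 and (4) gives
$$(1-2\eta)R^\star\le R+\sum_t(s'-|Z_t|)\theta_t+(K'-|S|)\Theta+16\eta G\le R+18\eta G .$$
Since $R\le2G$ and $1-2\eta\ge0.8$, we conclude that $R^\star\le R+22\eta G/0.8\le R+28\eta G$. ∎

Define
$$Q(\tau)=\sum_t\Bigl[2\tau G_t-\tau^2\bigl(p_t+(m-\mu)\|\omega_t\|^2\bigr)\Bigr],\qquad Q^\star=\max\{Q(1),\,Q(2-\nu)\}.$$

**Lemma 11 (Rescaling).** *$Q(1)\ge G$ and $Q(2-\nu)=\rho_m\bigl(\sum_tp_t+R/\nu\bigr)$.*

*Proof.* Substitute $G_t=p_t+\kappa\|\omega_t\|^2$. The first claim follows from $\kappa\ge m-\mu$.

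For $\tau=2-\nu$, the coefficient of $p_t$ is $\tau\nu=\rho_m$. By (3), $\tau(m-\mu)=\chi-2\mu$. So the coefficient of $\|\omega_t\|^2$ is $\tau(2\kappa-\chi+2\mu)=\tau\chi=\rho_m\chi/\nu$. Finally, $R=\chi\sum_t\|\omega_t\|^2$. ∎

**Lemma 12 (Output).** *For $m=1$, the output has value at least $Q^\star$. For $m\ge2$, its expected value is at least $(1-20m\delta/\lambda)Q^\star$.*

*Proof.* For $m=1$ we have $Q(\tau)=\sum_tq_t(\tau\bar\omega_t)$, which proves the claim.

Now let $m\ge2$ and $\tau\in[1,2]$. Put $w'_{t,j}=\frac{\tau m}{1-\delta}\omega_{t,v}$ if $v$ is the marked copy of $j$, and put $w'_{t,j}=0$ if no copy is marked. The coordinates of $w'_t$ are independent, and $\mathbb Ew'_t=\tau\bar\omega_t$. Therefore
$$\mathbb Eq_t(w'_t)=2\tau G_t-\tau^2\Bigl(p_t-\mu\|\bar\omega_t\|^2+\frac{m\|\omega_t\|^2}{1-\delta}\Bigr).$$
By Lemma 7(a), the copies of an atom in $Z_t$ have equal coefficients, so $\|\bar\omega_t\|\ge\|\omega_t\|$. Also, $m\|\omega_t\|^2\le2G_t$ and $\delta\le1/2$. So, before oversized sets are discarded, the expected value is at least $Q(\tau)-16\delta G$.

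The sizes of a sampled support and of the sampled dictionary are sums of independent indicators. Their means are at most $(1-\delta)s$ and $(1-\delta)K$. By Chebyshev's inequality, each is oversized with probability at most $1/(\delta^2s)=\delta$.

To bound the value discarded, let $\bar Z_t$ be the set of atoms with a copy in $Z_t$. Let $u$ be the least-squares coefficients on $\bar Z_t$. Since $\kappa\ge\lambda$, we have $u^\top Pu+\kappa\|u\|^2\le(\kappa/\lambda)u^\top Cu$. Placing $(\lambda/\kappa)u$ on one copy of each atom in (2) gives $G_t\ge(\lambda/\kappa)f_t(\bar Z_t)$. Hence $f_t(\bar Z_t)\le2mG_t/\lambda$.

Discarding therefore costs at most $4m\delta G/\lambda$ in expectation. The claim follows from $G\le Q^\star$. ∎

*Proof of Theorem 2.* Lemma 9 bounds the number of moves, and each move needs polynomially many linear solves. Lemmas 8, 10 and 11, together with $\rho_m/\nu\le2$, give
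$$\rho_m\,\mathrm{OPT}\le Q(2-\nu)+56\eta G\le(1+56\eta)Q^\star .$$
Lemma 12 completes the proof. ∎

## D Proofs of Theorems 3 and 4 (Lower Bounds)

We use the following form of Label Cover [7, 18]. An instance is a simple biregular bipartite graph on $(U,W)$, with a map $\pi_{uv}:[L]\to[L']$ on each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\delta_0>0$, there are constants $L,L'$ for which it is NP-hard to distinguish two cases:

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a fraction $\delta_0$ of the edges.

**Lemma 13 (Cancellation is hard to detect).** *Fix $\epsilon\in(0,1)$ and $\Gamma\ge1$. Given $s\ge1/\epsilon$ and the rational Gram matrix of unit vectors $\phi_1,\dots,\phi_N$, it is NP-hard to distinguish the following cases.*

- **Yes:** *some $s$ of the vectors sum to zero and have Gram matrix $\succeq(1-\epsilon)(I-\mathbf 1\mathbf 1^\top/s)$.*
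- **No:** *every $w$ with at most $\Gamma s$ nonzero entries satisfies $\|\sum_jw_j\phi_j\|^2\ge(1-\epsilon)(\sum_jw_j)^2/(\Gamma s)$.*

*Proof. Step 1 (Construction).* Choose a rational $\beta\in(0,\epsilon/10]$, and set
$$M=\lceil\beta^{-3}\rceil,\qquad B=\Gamma M/\beta^2,\qquad\delta_0=\beta^2/B^2 .$$
Take a Label Cover instance with $|U|\ge2$ and left degree $D_U$, and let $s=M|U|$.

A regular simplex indexed by a set $I$ consists of unit vectors $\xi_i$ that sum to zero. They satisfy
$$\Bigl\|\sum_ix_i\xi_i\Bigr\|^2=\frac{|I|}{|I|-1}\Bigl(\sum_ix_i^2-\frac{(\sum_ix_i)^2}{|I|}\Bigr).\tag{8}$$
Take one simplex $\xi^0$ indexed by $U$. For each $v\in W$, take a simplex $\xi^v$ indexed by $\{(u,i):u\sim v,\ i\in[M]\}$. For $(u,i,\alpha)\in U\times[M]\times[L]$, define the unit vector
$$\phi_{u,i,\alpha}=\Bigl(\sqrt{\tfrac{1-\beta}{D_U}}\sum_{v\sim u}e_{v,\pi_{uv}(\alpha)}\otimes\xi^v_{u,i},\ \ \sqrt\beta\,\xi^0_u\Bigr).$$
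All inner products are rational.

*Step 2 (Yes case).* For a satisfying labeling $(\alpha_u)$, select the $s$ vectors $\phi_{u,i,\alpha_u}$. Each simplex appears in full, so these vectors sum to zero.

Give them coefficients $x_{u,i}$, with group means $\bar x_u$ and overall mean $\bar x$. By (8), the squared norm of the combination is at least
$$(1-\beta)\sum_{u,i}(x_{u,i}-\bar x_u)^2+\beta M^2\sum_u(\bar x_u-\bar x)^2\ \ge\ (1-\beta)\sum_{u,i}(x_{u,i}-\bar x)^2,$$
where we used $\beta M\ge1$.

*Step 3 (No case: most edges are clean).* Fix $w$ with at most $\Gamma s$ nonzero entries. Let $n_u$ be the number of nonzero entries at $u$, let $\tau_u$ be their sum, and let $\Lambda_u$ be their set of labels. By Markov's inequality, $n_u>B$ for at most a fraction $\beta^2$ of $U$.

Draw $v$ uniformly, and draw neighbors $u,u'$ of $v$ independently. Say that a *collision* occurs if $\pi_{uv}(\Lambda_u)$ meets $\pi_{u'v}(\Lambda_{u'})$.

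Now label each $u$ uniformly from $\Lambda_u$. Independently, label each $v$ by projecting a uniform label from the list of a uniform neighbor. Use arbitrary labels for empty lists. This labeling satisfies an expected fraction at least $B^{-2}\Pr[\text{collision},\ n_u\le B,\ n_{u'}\le B]$ of the edges. Hence
$$\Pr[\text{collision}]\le2\beta^2+B^2\delta_0=3\beta^2 .$$

Call $l\in[L']$ *popular at $v$* if $l\in\pi_{uv}(\Lambda_u)$ for more than a fraction $\beta$ of the neighbors $u$ of $v$. Call the edge $uv$ *clean* if $\pi_{uv}(\Lambda_u)$ contains no label popular at $v$. Given an unclean edge, a collision has probability more than $\beta$. So at most a fraction $3\beta$ of the edges are unclean. If $g_u$ is the fraction of clean edges at $u$, then $\sum_ug_u\ge(1-3\beta)|U|$.

*Step 4 (No case: the norm bound).* We may scale so that $\sum_u\tau_u=s$, since a zero sum is trivial. We may also assume $\|\sum_jw_j\phi_j\|^2\le s$, since otherwise the claim holds. The second block then gives $\beta\sum_u(\tau_u-M)^2\le s$. By Cauchy–Schwarz,
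$$\sum_ug_u\tau_u\ge(1-3\beta)s-\sqrt{|U|s/\beta}\ge(1-4\beta)s .$$

In block $(v,l)$, the coefficient of $\xi^v_{u,i}$ is $\sqrt{(1-\beta)/D_U}$ times
$$x^{v,l}_{u,i}=\sum_{\alpha:\,\pi_{uv}(\alpha)=l}w_{u,i,\alpha}.$$
If $l$ is not popular at $v$, at most a fraction $\beta$ of these numbers are nonzero. By Cauchy–Schwarz, the expression (8) for them is then at least $(1-\beta)\sum_{u,i}(x^{v,l}_{u,i})^2$.

On a clean edge $uv$, at most $n_u$ of the numbers $x^{v,l}_{u,i}$ are nonzero. These all have unpopular $l$, and they sum to $\tau_u$. So their squares sum to at least $\tau_u^2/n_u$. Therefore
$$\Bigl\|\sum_jw_j\phi_j\Bigr\|^2\ge(1-\beta)^2\sum_{u:\,n_u>0}\frac{g_u\tau_u^2}{n_u}\ge(1-\beta)^2\frac{(\sum_ug_u\tau_u)^2}{\Gamma s}\ge(1-10\beta)\frac s\Gamma .\qquad∎$$

Both theorems use the following construction. Given vectors $\tilde\phi_j$ and $c>0$, take as atoms the normalizations of $(\tilde\phi_j,\sqrt{c/s})$, and let $y=(0,1)$. Normalization does not change spans, so
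$$f(Z)=\max_{\operatorname{supp}w\subseteq Z,\ \sum_jw_j=s}\ \frac{cs}{\|\sum_jw_j\tilde\phi_j\|^2+cs}.\tag{9}$$

*Proof of Theorem 3.* Take the vectors of Lemma 13 with a sufficiently small rational $\epsilon$. Choose a rational $\sigma\in[\lambda(1+\epsilon),\lambda(1+2\epsilon)]$. For small $\epsilon$, we have $\sigma\le1-\epsilon$.

(a) Use $\Gamma=1$, $c=\epsilon$ and $\tilde\phi_j=(\sqrt{1-\sigma}\,\phi_j,\sqrt\sigma\,e_j)$. Then $C\succeq\frac{\sigma}{1+c/s}I\succeq\lambda I$. In the Yes case, (9) gives $\mathrm{OPT}\ge c/(\sigma+c)$. In the No case, we also use $\|w\|^2\ge s$ in (9) and get $\mathrm{OPT}\le c/(1-\epsilon+c)$. The quotient of the second bound by the first tends to $\lambda$ as $\epsilon\to0$.

(b) Use $c=\sigma$ and $\tilde\phi_j=\phi_j$. In the Yes case, the zero-sum set $O$ spans $y$, and
$$\lambda_{\min}(C_O)\ge\frac{\min\{1-\epsilon,c\}}{1+c/s}\ge\lambda .$$
In the No case, any $\Gamma s$ atoms explain at most $\Gamma c/(1-\epsilon+\Gamma c)$. This tends to $\Gamma\lambda/(1+\Gamma\lambda)$ as $\epsilon\to0$.

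In either part, we decide the problem of Lemma 13 by running the supposed algorithm for its time bound and evaluating its output. For a randomized algorithm, a constant number of repetitions gives bounded error. ∎

*Proof of Theorem 4.* By continuity, choose $\lambda'\in(\lambda,1)$ with $\rho_m(\lambda')<\rho_m(\lambda)+\varepsilon/2$. Define $\mu$ and $\nu$ from $\lambda'$, and put
$$\theta=\mu\Bigl(1+\frac\nu m\Bigr)\in(0,1),\qquad c=\frac{\mu\nu}{m(1-\nu)} .$$
We have $mc+\mu=\mu/(1-\nu)$ and $(1-\nu)^2=\mu+\mu\nu^2/m$. It follows that
$$\theta=\mu+\frac{\mu c}{mc+\mu},\qquad\frac{1-\theta+c}{1+c}=\rho_m(\lambda').\tag{10}$$
Apply (9) with $\tilde\phi_j$ equal to the $j$-th column of the $d\times N$ sample matrix, divided by $\sqrt d$.

*Concentration.* A standard Gaussian $d\times k$ matrix has all its singular values in $\sqrt d\pm(\sqrt k+x)$ with probability at least $1-2e^{-x^2/2}$ [6]. Take $k=(m+1)s$ and $x=2\sqrt{k\ln N}$, and use a union bound over supports. With probability $1-o(1)$, we get
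$$\Bigl\|\sum_jw_j\tilde\phi_j\Bigr\|^2=(1\pm o(1))\,w^\top\Sigma w$$
for all $k$-sparse $w$, where $\Sigma$ is the true covariance. In particular, the atoms have norm $1\pm o(1)$ before normalization.

*Values.* Under the null distribution, (9) gives $\mathrm{OPT}\le c/(1+c)+o(1)$. Under the planted distribution, it gives $\mathrm{OPT}\ge c/(1-\theta+c)-o(1)$.

*Conditioning of planted instances.* Let $w$ be $k$-sparse, with $i$ nonzero entries in $O$. Let $\tau$ and $\tau'$ be the sums of its entries inside and outside $O$. We claim that
$$\mu\|w\|^2+\frac cs(\tau+\tau')^2\ge\frac\theta s\,\tau^2.\tag{11}$$
This is immediate if $i=0$. Otherwise, Cauchy–Schwarz bounds the left side below by
$$\frac{\mu\tau^2}{i}+\frac{\mu\tau'^2}{k-i}+\frac cs(\tau+\tau')^2\ \ge\ \mu\tau^2\Bigl(\frac1i+\frac1{k-i+s\mu/c}\Bigr).$$
Since $k\ge2s$, the last expression is nonincreasing for $i\in[1,s]$. At $i=s$ it equals $\theta\tau^2/s$, by (10). This proves (11).

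Inequality (11) says that $w^\top(\Sigma+\frac cs\mathbf 1\mathbf 1^\top)w\ge\lambda'\|w\|^2$. Hence planted instances satisfy $\lambda_{\min}(C,k)\ge\lambda'-o(1)\ge\lambda$ with probability $1-o(1)$.

By (10), an algorithm with ratio $\rho_m(\lambda)+\varepsilon$ would therefore exceed $c/(1+c)$ by a positive constant on planted instances. No solution does so under the null distribution. Running the algorithm, with repetitions if it is randomized, gives a test with error $o(1)$. This contradicts Assumption 1. ∎
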